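\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{teor}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rem}{Remark}
\def\bsmat{\left[\begin{smallmatrix}}
\def\esmat{\end{smallmatrix}\right]}
\newcommand{\tp}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\ls}{\lambda^{\sharp}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\epf}{\hfill$\Box$\vskip 2ex}

\begin{document}

\title{Solution sets of algebraic Riccati equations without reachability}
\author{Claude}
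\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real symmetric solutions of a Homogeneous Algebraic Riccati Equation with a positive definite input weight and an arbitrary pair $(A,B)$. In particular, unreachable eigenvalues may form reciprocal pairs or lie on the unit circle. We obtain a normal form for the solution set in terms of partitions computed by rank tests. We then deform this set onto a product of explicit spaces and derive a closed formula for the number of its connected components. If the weight is only required to be symmetric and non-singular, we show that every finite simplicial complex is homotopy equivalent to a union of components of some solution set, even with $B=I$.
\end{abstract}

\section{Introduction}

The geometric theory of the Algebraic Riccati Equation (ARE) goes back to Willems \cite{Willems}, Coppel \cite{Coppel} and Shayman \cite{Shayman83}; see \cite{Wimmer} for discrete time. For a reachable system and a definite weight, it identifies the solution set with the set of invariant subspaces of one matrix. Shayman \cite{Shayman82,Shayman83} deduced that two solutions lie in the same connected component exactly when their closed-loop matrices have the same characteristic polynomial. Much of the theory extends to sign-controllable systems \cite{Scherer,LR}. In discrete time this hypothesis says that the unreachable dynamics is not \emph{mixed}, that is, it has no eigenvalues $\lambda_1,\lambda_2$ with $\lambda_1\lambda_2=1$.

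Alpago and Ferrante \cite{AF} asked what the solution set looks like when the dynamics is mixed. For reachable systems they built families of solutions from a Stein equation, and found that these families may miss some solutions. In their setting, reciprocal pairs off the unit circle can still be removed by changing the reference solution. This is impossible when the \emph{unreachable} dynamics is mixed, and much less is known in that case. The invariant Lagrangian subspaces of a Hamiltonian matrix are parametrized in \cite{FMX}, but only those which are graphs give solutions. Rank characterizations and unbounded sets of solutions appear in \cite{DP15,DPJ,DP19}, and an order reduction for imaginary closed-loop eigenvalues is given in \cite{NAF}. To our knowledge, no normal form for the solution set is available, and the number of its components is not known.

Subtracting a reference solution turns an ARE into a Homogeneous ARE (HARE)
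\begin{equation}\label{hare}
Q=A\tp QA-A\tp QB(R+B\tp QB)^{-1}B\tp QA,
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $R=R\tp$ non-singular. Let $\sQ$ be the set of real symmetric $Q$ for which $R+B\tp QB$ is non-singular and \eqref{hare} holds. For $R>0$ and \emph{every} pair $(A,B)$ we prove three results. First, $\sQ$ has a normal form determined by four partitions for each eigenvalue of the associated symplectic matrix (Theorem \ref{normal}). Second, up to homotopy only two of the four matter. Off the unit circle, the invariant subspaces of the classical theory are replaced by invariant subspaces equipped with a map onto a fixed space. On the unit circle, where the classical theory leaves no choice, iterated sphere bundles appear (Theorem \ref{homotopy}). Third, we find complete invariants for the connected components and count them (Theorem \ref{count}). A last result shows that, without the sign condition on $R$, every finite homotopy type occurs already for reachable pairs (Theorem \ref{universal}).

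\textbf{Notation.} The conjugate transpose is denoted by $^*$, and $\K$ is $\R$ or $\C$. A partition $\mu=(\mu_1\geq\mu_2\geq\cdots)$ is continued by zeros when convenient, and $\mu'_s$ is the number of its parts that are $\geq s$. We write $\mu\subseteq\alpha$ if $\mu_k\leq\alpha_k$ for all $k$, and $\mu\cup\alpha$ for the partition formed by the parts of both. The symbol $V_\mu$ denotes a $\K$-space of \emph{type} $\mu$: it carries a nilpotent operator, always called $N$, with Jordan blocks of sizes $\mu_k$. Its \emph{generators} are the top vectors of fixed Jordan chains (zero if $\mu_k=0$). A \emph{homomorphism} is a linear map commuting with $N$, and $\langle\cdots\rangle$ is the $N$-invariant span. Sets of subspaces carry the topology of the Grassmannians.

\section{Solutions for an arbitrary pair $(A,B)$}

In this section and the next, $R>0$, so that $G:=BR^{-1}B\tp\geq0$. Equation \eqref{hare} says that $I+GQ$ is non-singular and
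\begin{equation}\label{closed}
Q=A\tp QA_Q,\qquad A_Q:=(I+GQ)^{-1}A.
\end{equation}
Here $A_Q$ is the closed-loop matrix. Transposing and iterating \eqref{closed} gives $\ker A^n\subseteq\ker Q$. Choose a basis in which $A=\diag(A_1,A_2)$, with $A_1$ non-singular and $A_2$ nilpotent, and write $B=\bsmat B_1\\B_2\esmat$. The solutions are then exactly the matrices $\diag(Q_1,0)$, where $Q_1$ solves the HARE with data $(A_1,B_1,R)$. \emph{From now on this reduction is understood, so that $A$ is non-singular.}

Define
$$
S:=\begin{bmatrix}A&-GA^{-\top}\\0&A^{-\top}\end{bmatrix},\qquad
\omega\big((u,p),(\tilde u,\tilde p)\big):=\tilde p^*u-\tilde u^*p,\qquad F:=\{0\}\times\C^n.
$$
The form $\omega$ on $\C^{2n}$ is skew-Hermitian and is preserved by $S$. Orthogonality refers to $\omega$, and a subspace is \emph{Lagrangian} if it equals its orthogonal complement.

The sign of $G$ will enter through one identity. Let $|z|=1$, $v=(u,p)$, $w:=A^{-\top}p$ and $r=(r_1,r_2):=(zI-S)v$. Then $r_1=(zI-A)u+Gw$, $r_2=-z(zI-A)^*w$ and $zp=w+r_2$. Substitution gives
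\begin{equation}\label{energy}
\bar z\,\omega(r,v)-r_2^*r_1\;=\;w^*Gw-2\re(\bar zu^*r_2)\;=\;-w^*Gw+2\re(w^*r_1).
\end{equation}

Let $\Lambda$ be the set of eigenvalues $\lambda$ of $S$ with $|\lambda|\leq1$ and $\operatorname{Im}\lambda\geq0$. Fix $\lambda\in\Lambda$ and put $\ls:=1/\bar\lambda$. Take $\K=\R$ if $\lambda$ is real and $\K=\C$ otherwise. For $\zeta\in\{\lambda,\ls\}$ let $M_\zeta\subseteq\K^{2n}$ be the generalized eigenspace of $S$, and let
$$
E_\zeta:=\{(0,p)\in\K^{2n}:\ A\tp p=\zeta^{-1}p,\ B\tp p=0\}
$$
be the space of its eigenvectors that lie in $F$. These record the unreachable modes. Set $M:=M_\lambda+M_{\ls}$ and $E:=E_\lambda+E_{\ls}$. The form $\omega$ is non-degenerate on $M$. If $|\lambda|<1$, the two summands of $M$ are isotropic and dual to each other. Let $N$ be the nilpotent operator on $M$ equal to $\log(\zeta^{-1}S)$ on $M_\zeta$. It satisfies $\omega(Nx,y)=-\omega(x,Ny)$. Finally, let $\sL_\lambda$ be the set of $S$-invariant Lagrangian subspaces $L$ of $M$ such that $L\cap E=0$.

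The first lemma adapts the standard argument for reachable pairs \cite{LR}.

\begin{lemm}\label{product}
Let $L_Q:=\{(u,Qu):u\in\C^n\}$. The map $Q\mapsto(L_Q\cap M)_{\lambda\in\Lambda}$ is a homeomorphism of $\sQ$ onto $\prod_{\lambda\in\Lambda}\sL_\lambda$. The restriction of $S$ to $L_Q$ is similar to $A_Q$.
\end{lemm}
\pf
For real $Q$, the graph $L_Q$ is Lagrangian if and only if $Q=Q\tp$. Since $S^{-1}(u,Qu)=(A^{-1}(I+GQ)u,A\tp Qu)$, it is invariant if and only if $A\tp Q=QA^{-1}(I+GQ)$. In that case $A^{-1}(I+GQ)$ represents a restriction of $S^{-1}$ and is non-singular, so the condition is \eqref{closed}. Thus $\sQ$ is homeomorphic to the set of invariant Lagrangian subspaces $L=\bar L$ of $\C^{2n}$ with $L\cap F=0$.

Let $L$ be any invariant Lagrangian subspace and $r\in L\cap F$. Choose $z$ on the unit circle outside the spectrum of $S$, and put $v:=(zI-S)^{-1}r\in L$. Then $\omega(r,v)=0$ and $r_1=0$, so \eqref{energy} gives $Gw=0$. Hence $(zI-A)u=0$ and $v\in F$. Therefore $L\cap F$ is $S$-invariant, and it vanishes if and only if it contains no eigenvector. It remains to decompose $L$ along the spaces $M$ and their conjugates, which are mutually orthogonal when distinct.
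\epf

We now define the invariants. For $s\geq1$ let $K_s:=\ker N\cap\im N^{s-1}$, and define on $K_s$ the form
$$
\omega_s(N^{s-1}x,y):=\omega(x,y).
$$
It is well defined, Hermitian for even $s$ and skew-Hermitian for odd $s$, and its radical is $K_{s+1}$. Let $m_s$ be the number of Jordan blocks of $S$ of size $s$ at $\lambda$, and put
$$
c_s(\zeta):=\dim(E_\zeta\cap K_s)-\dim(E_\zeta\cap K_{s+1}),\qquad
b_s:=\operatorname{rank}\ \omega_s\big|_{(E_\lambda\cap K_s)\times(E_{\ls}\cap K_s)}.
$$
We attach to $\lambda$ four partitions $\alpha,\beta,\gamma,\delta$, whose numbers of parts equal to $s$ are
\begin{equation}\label{parts}
\alpha:\ m_s-c_s(\lambda)-c_s(\ls)+b_s,\qquad\beta:\ b_s,\qquad\gamma:\ c_s(\lambda)-b_s,\qquad\delta:\ c_s(\ls)-b_s.
\end{equation}
The next lemma shows, in particular, that these numbers are non-negative.

\begin{lemm}\label{split}
There is a decomposition $M=X\oplus Y\oplus Z\oplus Z'$ into $S$-invariant subspaces such that $X$, $Y$ and $Z\oplus Z'$ are mutually orthogonal, $Z$ and $Z'$ are isotropic, and
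$$
E=\ker N\cap(Y\oplus Z).
$$
The intersections of $X,Y,Z,Z'$ with $M_\lambda$ have types $\alpha,\beta,\gamma,\delta$.
\end{lemm}
\pf
If $|\lambda|<1$, every subspace below is chosen to be the sum of its intersections with $M_\lambda$ and $M_{\ls}$. This is possible because $N$ preserves these two spaces and $\omega$ only pairs one with the other.

Choose a complement $E_s$ of $E\cap K_{s+1}$ in $E\cap K_s$, and enlarge it to a complement $W_s$ of $K_{s+1}$ in $K_s$. Then $E=\bigoplus_sE_s$, and $\omega_s$ is non-degenerate on $W_s$. Take the smallest $s$ with $W_s\neq0$, and a subspace $T_s$ mapped bijectively onto $W_s$ by $N^{s-1}$. The space $\langle T_s\rangle$ is non-degenerate, since a non-zero radical would meet $\ker N\cap\langle T_s\rangle=W_s$. Its orthogonal complement contains $\im N^s$, hence all $W_t$ with $t>s$. We may therefore repeat the construction in that complement. This gives an orthogonal sum $M=\bigoplus_s\langle T_s\rangle$ with $N^{s-1}T_s=W_s$.

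We normalize $T_s$ in the usual way. For $j=s-2,\ldots,0$ in turn, define $C:T_s\to T_s$ by $\omega(N^{s-1}Cx,y)=-\frac12\omega(N^jx,y)$, and replace each $x\in T_s$ by $x+N^{s-1-j}Cx$. This makes $\omega(N^jx,y)$ vanish on $T_s$. It does not change $N^{s-1}x$, or $\omega(N^kx,y)$ for $k>j$. In the end
\begin{equation}\label{norm}
\omega(N^jT_s,N^kT_s)=0\qquad\text{unless }j+k=s-1.
\end{equation}

Let $W_s^Z$ be the radical of $\omega_s$ on $E_s$, and $W_s^Y$ a complement of it in $E_s$. Choose in $W_s$ an $\omega_s$-isotropic space $W_s^{Z'}$, dual to $W_s^Z$ and $\omega_s$-orthogonal to $W_s^Y$. Let $W_s^X$ be the $\omega_s$-orthogonal complement of these three spaces. Lift the four spaces to $T_s$, take invariant spans, and sum over $s$. By \eqref{norm}, the resulting $X,Y,Z,Z'$ have the stated orthogonality properties. The types follow from $\dim(W_s^Y\cap M_\lambda)=b_s$ and $\dim(E_s\cap M_\zeta)=c_s(\zeta)$.
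\epf

On the unit circle, Jordan blocks also carry signs. For a reachable pair it is classical that the blocks are even and have a common sign \cite{LR}. We show that this remains true on $X$, and that it holds on $Y$ with the opposite sign. If $\mu$ has only even parts, let $V_\mu^\pm$ be $V_\mu$ with a basis $x_{k,j}$, $-\mu_k/2\leq j<\mu_k/2$, and a form such that
\begin{equation}\label{model}
Nx_{k,j}=x_{k,j+1},\qquad\omega(x_{k,j},x_{k,-1-j})=\pm(-1)^j.
\end{equation}
Here $x_{k,\mu_k/2}:=0$, and all other products of basis vectors are zero.

\begin{lemm}\label{signs}
If $|\lambda|=1$, then $\alpha$ and $\beta$ have only even parts, and there are isometric isomorphisms $X\cong V_\alpha^-$ and $Y\cong V_\beta^+$.
\end{lemm}
\pf
Complexify if $\K=\R$. Let $x$ lie in $X$ or in $Y$, with $N^sx=0$, and put $c:=\omega(x,N^{s-1}x)$. For real $\theta\to0$ take
$$
z:=\lambda e^{i\theta},\qquad v:=\sum_{j=0}^{s-1}(i\theta)^{s-1-j}N^jx=N^{s-1}x+O(\theta).
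$$
Then $(i\theta I-N)v=(i\theta)^sx$. On $M$ we have $zI-S=\lambda\psi(i\theta,N)(i\theta I-N)$, where $\psi(a,b):=(e^a-e^b)/(a-b)$ is entire. Hence
$$
r=(i\theta)^s\hat x+O(\theta^{s+1}),\qquad\hat x:=\lambda\psi(0,N)x\in\lambda x+\langle Nx\rangle.
$$
As $\im N$ is orthogonal to $\ker N$, the left side of \eqref{energy} is $(i\theta)^sc+O(\theta^{s+1})$.

If $x\in Y$, then $N^{s-1}x\in E\subseteq F$, so $u=O(\theta)$. The middle term of \eqref{energy} is then $w^*Gw+O(\theta^{s+1})$. Dividing by $|\theta|^s$ and letting $\theta\to0$ from both sides, we get $(\pm i)^sc\geq0$.

If $x\in X$, then $\hat x$ is orthogonal to $E=F\cap\ker(\lambda I-S)$. The orthogonal complement of $E$ in $\C^{2n}$ is $F+\im(\lambda I-S)$, so $\hat x=f+(\lambda I-S)y$ with $f\in F$. Replace $v$ by $v-(i\theta)^sy$. Now $r=(i\theta)^sf+O(\theta^{s+1})$, so $r_1=O(\theta^{s+1})$. The leading term on the left of \eqref{energy} is unchanged, because $(\lambda I-S)y$ is orthogonal to $N^{s-1}x$. The right side is $-w^*Gw+O(\theta^{s+1})$. Thus $(\pm i)^sc\leq0$.

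For odd $s$ we get $c=0$ for all such $x$. By polarization $\omega_s$ vanishes on the non-degenerate spaces $W_s^X$ and $W_s^Y$, which are therefore zero. For even $s$, the form $i^s\omega_s$ is negative definite on $W_s^X$ and positive definite on $W_s^Y$. Lift orthonormal bases of these spaces over $\K$ to vectors $x_k\in T_s$. By \eqref{norm}, the vectors $x_{k,j}:=N^{j+s/2}x_k$ satisfy \eqref{model}.
\epf

\begin{teor}\label{normal}
Let $R>0$ and let $(A,B)$ be arbitrary. Then $\sQ$ is homeomorphic to $\prod_{\lambda\in\Lambda}\sL_\lambda$, and the factors have the following description in terms of the partitions \eqref{parts}.
\begin{enumerate}
\item If $|\lambda|<1$, then $\sL_\lambda$ is identified with the set of $N$-invariant subspaces $U\subseteq V_\alpha\oplus V_\beta\oplus V_\gamma\oplus V_\delta$ whose projection to $V_\alpha\oplus V_\delta$ is injective and whose projection to $V_\beta\oplus V_\delta$ is surjective.
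\item If $|\lambda|=1$, then $\gamma=\delta$, and $\sL_\lambda$ is identified with the set of $N$-invariant Lagrangian subspaces of the orthogonal sum $V_\alpha^-\oplus V_\beta^+\oplus(V_\gamma\oplus V_\gamma')$ which meet $V_\beta^+\oplus V_\gamma$ trivially. Here $V_\gamma$ and $V_\gamma'$ are invariant, isotropic and dual to each other.
\end{enumerate}
\end{teor}
\pf
A non-zero invariant subspace meets $\ker N$. By Lemma \ref{split}, the condition $L\cap E=0$ is thus equivalent to $L\cap(Y\oplus Z)=0$. Together with Lemmas \ref{product} and \ref{signs}, this proves 2).

For $|\lambda|<1$, the invariant Lagrangian subspaces of $M$ are $L=U\oplus(U^\perp\cap M_{\ls})$, with $U\subseteq M_\lambda$ any invariant subspace. The first summand meets $Y\oplus Z$ trivially if and only if $U$ projects injectively to $X\oplus Z'$. Since $(Y\oplus Z)^\perp=X\oplus Z$, the second summand meets $Y\oplus Z$ trivially if and only if $U$ projects onto $(Y\oplus Z')\cap M_\lambda$. This proves 1).
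\epf

We need some elementary facts about homomorphisms. Let $\sU(\alpha,\mu)$ be the set of matrices $C$ over $\K$, with one row for each part of $\alpha$ and one column for each part of $\mu$, such that
$$
C^*C=I,\qquad C_{lk}=0\ \text{ whenever }\alpha_l<\mu_k.
$$
It is a point if $\mu$ is empty. Call $h\geq1$ \emph{critical} for $(\alpha,\mu)$ if $\mu_h>\alpha_{h+1}$. Let $x_k$ and $v_k$ be the generators of $V_\alpha$ and $V_\mu$. If $\mu\subseteq\alpha$, signs $\varepsilon_k=\pm1$ define a \emph{diagonal} injection $v_k\mapsto\varepsilon_kN^{\alpha_k-\mu_k}x_k$, a diagonal surjection $x_k\mapsto\varepsilon_kv_k$, and a diagonal element $C_{kk}=\varepsilon_k$ of $\sU(\alpha,\mu)$.

\begin{lemm}\label{hom}
Consider $\sU(\alpha,\mu)$, the space of injective homomorphisms $V_\mu\to V_\alpha$, and the space of surjective homomorphisms $V_\alpha\to V_\mu$. Each is non-empty if and only if $\mu\subseteq\alpha$. In that case $\sU(\alpha,\mu)$ is an iterated sphere bundle, and over $\C$ all three spaces are connected. Over $\R$, each component contains a diagonal element. Two diagonal elements lie in the same component if and only if their products $\varepsilon_1\cdots\varepsilon_h$ agree for every critical $h$.
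\end{lemm}
\pf
A homomorphism $V_\mu\to V_\alpha$ is injective if and only if its restriction to $\ker N$ is. In the bases $N^{\mu_k-1}v_k$ and $N^{\alpha_l-1}x_l$, restriction is a linear map onto the space of matrices with the zero pattern above. The Gram--Schmidt process preserves this pattern. So the space of injections is homotopy equivalent to $\sU(\alpha,\mu)$. Transposition gives the same for surjections, and diagonal elements correspond.

Put $n_k:=\alpha'_{\mu_k}$, a non-decreasing sequence. The $k$-th column of $C$ is a unit vector of $\K^{n_k}$ perpendicular to the preceding columns. Such columns exist if and only if $n_k\geq k$ for all $k$, that is, $\mu\subseteq\alpha$. The $k$-th column then ranges over the unit sphere of $\K^{n_k-k+1}$. This sphere is connected unless $\K=\R$ and $n_k=k$, and $n_k=k$ means that $k$ is critical. Over $\R$, with $g$ critical indices, there are thus at most $2^g$ components. For critical $h$ the leading $h\times h$ block of $C$ is orthogonal. Its determinant is locally constant and equals $\varepsilon_1\cdots\varepsilon_h$ on diagonal elements. These determinants separate $2^g$ components.
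\epf

\begin{corr}\label{families}
Let $R>0$, $\lambda\in\Lambda$ and $|\lambda|<1$. A partition $\mu$ is the Jordan structure at $\lambda$ of $A_Q$ for some $Q\in\sQ$ if and only if
$$
\beta\cup\delta\subseteq\mu\subseteq\alpha\cup\delta.
$$
The choices at different such $\lambda$ are independent. The corresponding subspaces $U$ are the images of the maps $\Phi:V_\mu\to M_\lambda$ in an open dense set of solutions of the linear equation $N\Phi=\Phi N$.
\end{corr}
\pf
The Jordan structure in question is the type of $U$. By Theorem \ref{normal}, the admissible $U$ of type $\mu$ are the images of those homomorphisms $\Phi$ whose component in $V_\alpha\oplus V_\delta$ is injective and whose component in $V_\beta\oplus V_\delta$ is surjective. Each condition is Zariski open. By Lemma \ref{hom}, each can be met exactly when the corresponding inclusion holds. Two non-empty Zariski open subsets of a vector space have open dense intersection.
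\epf

\begin{rem}
If $A$ has no eigenvalue on the unit circle, Corollary \ref{families} divides $\sQ$ into finitely many disjoint families, each parametrized by linear equations and rank conditions. Unlike the families of \cite{AF}, these always exhaust $\sQ$. To recover a solution, collect bases of all the spaces $U\oplus(U^\perp\cap M_{\ls})$, and of their conjugates for non-real $\lambda$, in a matrix $\bsmat\Phi_1\\\Phi_2\esmat$. Then $Q=\Phi_2\Phi_1^{-1}$.
\end{rem}

\section{Topology of the set of solutions}

Let $\sP(\alpha,\beta)$ be the set of pairs $(V,f)$, where $V\subseteq V_\alpha$ is an invariant subspace and $f:V\to V_\beta$ is a surjective homomorphism. We identify a pair with the graph of $f$ in $V_\alpha\oplus V_\beta$. For empty $\beta$ this is the set of invariant subspaces of $V_\alpha$.

\begin{teor}\label{homotopy}
Let $R>0$ and let $(A,B)$ be arbitrary. Then $\beta\subseteq\alpha$ for every $\lambda\in\Lambda$, and $\sQ$ has a strong deformation retract homeomorphic to
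$$
\prod_{\lambda\in\Lambda,\ |\lambda|<1}\sP(\alpha,\beta)\ \times\prod_{\lambda\in\Lambda,\ |\lambda|=1}\sU(\alpha,\beta).
$$
\end{teor}
\pf
We contract along a grading, a device familiar from \cite{BB,DLP}. Given a graded space $\bigoplus_jM^j$, let $D_\tau$ act as $\tau^j$ on $M^j$. For a subspace $L$, let $L^j$ be the projection to $M^j$ of $L\cap\bigoplus_{k\geq j}M^k$, and put $\gr L:=\bigoplus_jL^j$. Then $D_\tau L\to\gr L$ as $\tau\to0$. On any set of subspaces where all $\dim L^j$ are constant, this extends $(\tau,L)\mapsto D_\tau L$ continuously to $\tau\in[0,1]$. Indeed, a basis of $L$ adapted to the above intersections can be chosen locally continuously, and one multiplies its vectors of level $j$ by $\tau^{-j}D_\tau$.

\emph{Removal of $Z$ and $Z'$.} Put $M^{-1}:=Z'$, $M^0:=X\oplus Y$ and $M^1:=Z$. Then $D_\tau$ commutes with $S$ and preserves $\omega$ and $Y\oplus Z$, so it acts on $\sL_\lambda$. Let $L\in\sL_\lambda$. From $L\cap Z=0$ we get $L^1=0$ and $L+Z^\perp=M$, hence $L^{-1}=Z'$. So all $\dim L^j$ are constant. The limit $\gr L=L^0\oplus Z'$ is invariant and Lagrangian, and $L\cap(Y\oplus Z)=0$ gives $L^0\cap Y=0$. Thus $\sL_\lambda$ strongly deformation retracts onto the set of all $L^0\oplus Z'$, with $L^0$ in
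$$
\sC_\lambda:=\{L\subseteq X\oplus Y:\ L\text{ is $S$-invariant and Lagrangian in }X\oplus Y,\ L\cap Y=0\}.
$$
For $|\lambda|<1$, the proof of Theorem \ref{normal} identifies $\sC_\lambda$ with $\sP(\alpha,\beta)$.

\emph{The unit circle.} Let $|\lambda|=1$. Grade $X\oplus Y=V_\alpha^-\oplus V_\beta^+$ by the second index in \eqref{model}, with homogeneous parts $X^j\oplus Y^j$. The new $D_\tau$ rescales $N$ and $\omega$ and preserves $Y$, so it acts on $\sC_\lambda$. Using the first index, identify $X^j$ and $Y^j$ with coordinate subspaces of $\K^{\alpha_1'}$ and $\K^{\beta_1'}$. For $j<0$, the map $N$ from degree $j$ to degree $j+1$ is then the inclusion.

Let $L\in\sC_\lambda$, so that $\gr L$ is invariant and Lagrangian. If $j<0$ and $(\xi,\eta)\in L^j$, then $(\xi,\eta)$ belongs to both $L^{-1}$ and $L^0$. By \eqref{model}, this forces
\begin{equation}\label{iso}
\|\xi\|=\|\eta\|.
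\end{equation}
In particular, $L^j$ projects injectively to $Y^j$. It also projects onto $Y^j$. Indeed, $L\cap Y=0$ is equivalent to $L+X=X\oplus Y$, so for $\eta\in Y^j$ there is $x\in X$ with $x+\eta\in L$. By \eqref{iso}, $x$ has no term of degree less than $j$, and the degree $j$ term of $x+\eta$ is the required element of $L^j$.

Hence $\dim L^j=\dim Y^j$ for $j<0$. Since $L^{-1-j}$ is the annihilator of $L^j$, all $\dim L^j$ are constant on $\sC_\lambda$. Moreover, there is a matrix $C$ with $C^*C=I$ such that
\begin{equation}\label{graded}
L^j=\{(C\eta,\eta):\eta\in Y^j\}\qquad(j<0).
\end{equation}
The inclusions $CY^j\subseteq X^j$ say precisely that $C\in\sU(\alpha,\beta)$.

Conversely, given $C\in\sU(\alpha,\beta)$, the spaces \eqref{graded} and their annihilators form a graded Lagrangian subspace. The inclusion $NL^j\subseteq L^{j+1}$ is clear for $j<-1$, follows from $C^*C=I$ for $j=-1$, and follows by duality for $j\geq0$. The projection of this subspace to $Y$ contains all the generators, so it equals $Y$. The subspace therefore belongs to $\sC_\lambda$. We conclude that $\sC_\lambda$ strongly deformation retracts onto a copy of $\sU(\alpha,\beta)$.

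Finally, all factors are non-empty because $0\in\sQ$. Lemma \ref{hom} then gives $\beta\subseteq\alpha$.
\epf

For $\beta\subseteq\alpha$, call \emph{run} a maximal interval $I$ of positive integers $s$ on which $\alpha'_s>\beta'_s$. Put
$$
d_I:=\sum_{s\in I}(\alpha'_s-\beta'_s),\qquad g:=\#\{h\geq1:\ \beta_h>\alpha_{h+1}\}.
$$

\begin{teor}\label{count}
Let $R>0$ and let $(A,B)$ be arbitrary. Then $\sQ$ has exactly $\prod_{\lambda\in\Lambda}\nu_\lambda$ connected components, where
$$
\nu_\lambda=\begin{cases}
2^g\prod_I(d_I+1)&\text{if }|\lambda|<1,\ \lambda\in\R,\\
\prod_I(d_I+1)&\text{if }|\lambda|<1,\ \lambda\notin\R,\\
2^g&\text{if }\lambda=\pm1,\\
1&\text{if }|\lambda|=1,\ \lambda\notin\R,
\end{cases}
$$
and $I$ ranges over the runs of the pair $(\alpha,\beta)$ attached to $\lambda$.
\end{teor}
\pf
By Theorem \ref{homotopy} and Lemma \ref{hom}, it suffices to count the components of $\sP:=\sP(\alpha,\beta)$. Let $x_k$ and $y_k$ be the generators of $V_\alpha$ and $V_\beta$. For $\beta\subseteq\mu\subseteq\alpha$ and signs $\varepsilon_k$, let $U(\mu,\varepsilon)\in\sP$ be the pair
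$$
V=\bigoplus_k\langle N^{\alpha_k-\mu_k}x_k\rangle,\qquad f(N^{\alpha_k-\mu_k}x_k)=\varepsilon_ky_k.
$$
The pairs with $V$ of type $\mu$ are the images of the maps $(\iota,\varphi):V_\mu\to V_\alpha\oplus V_\beta$, where $\iota$ is an injective and $\varphi$ a surjective homomorphism. By Lemma \ref{hom}, each such pair is joined by a path to some $U(\mu,\varepsilon)$. Over $\C$, all pairs of type $\mu$ lie in one component.

\emph{Step 1: locally constant invariants.} Let $(V,f)\in\sP$, with $V$ of type $\mu$. Let $s$ lie in no run, and put $h:=\alpha'_s=\beta'_s$. We claim that
\begin{equation}\label{pure}
N^{s-1}V=H,\qquad\text{where }H:=N^{s-1}V_\alpha\cap f^{-1}(N^{s-1}V_\beta).
\end{equation}
Clearly $N^{s-1}V\subseteq H$. Since $H\subseteq N^{s-1}V_\alpha$, we have $\dim H/NH=\dim(\ker N\cap H)\leq h$. The map $f$ sends $N^{s-1}V$ onto $N^{s-1}V_\beta$. So it induces a surjection from $H/NH$ to the $h$-dimensional space $N^{s-1}V_\beta/N^sV_\beta$, which must be an isomorphism. It follows that $H=N^{s-1}V+NH$. As $N$ is nilpotent, \eqref{pure} follows.

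The dimension of $N^{s-1}V$ is lower semicontinuous on $\sP$. That of $H$ is upper semicontinuous, being the dimension of the intersection of the graph with a fixed subspace. Hence $\dim H=\sum_{t\geq s}\mu'_t$ is locally constant, and $H$ varies continuously. Since $\dim V$ is also locally constant, so are the integers
$$
k_I:=\sum_{t\in I}(\mu'_t-\beta'_t)\in\{0,\ldots,d_I\}.
$$

Now let $\K=\R$, let $h$ be critical for $(\alpha,\beta)$, and take $s:=\beta_h$. Then $\alpha'_s=\beta'_s=h$, and the argument above gives an exact sequence
$$
0\longrightarrow\R^h\longrightarrow H\stackrel{N}{\longrightarrow}H\longrightarrow\R^h\longrightarrow0.
$$
The two copies of $\R^h$ are the fixed spaces $\ker N\cap N^{s-1}V_\alpha$ and $N^{s-1}V_\beta/N^sV_\beta$, with bases $N^{\alpha_k-1}x_k$ and $N^{s-1}y_k$, $k\leq h$. Choose a linear left inverse $\pi$ of $\R^h\to H$ and a linear right inverse $\rho$ of $H\to\R^h$. By exactness, $N+\rho\pi$ is invertible on $H$. The choices form an affine space and can be made locally continuously. Thus
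$$
\sigma_h:=\operatorname{sign}\det(N+\rho\pi)
$$
is well defined and locally constant on $\sP$. At $U(\mu,\varepsilon)$, the coordinate choices make $N+\rho\pi$ a direct sum of $h$ signed cyclic permutations, so that
\begin{equation}\label{sigma}
\sigma_h=\prod_{k\leq h}(-1)^{\mu_k-s}\varepsilon_k.
\end{equation}

\emph{Step 2: a path that changes the type.} Suppose that there are integers $i,j,p$ with
\begin{equation}\label{move}
\mu_i>p>\mu_j,\qquad\beta_i\leq p\leq\alpha_j.
\end{equation}
Put $a:=N^{\alpha_i-\mu_i}x_i$, $b:=N^{\alpha_j-p}x_j$ and $W:=\langle N^pa\rangle$. The space $\langle a,b\rangle/W$ has type $(p,p)$, so a rotation of $a,b$ defines an automorphism of it. Hence
$$
a_\theta:=a\cos\theta+b\sin\theta,\qquad b_\theta:=N^{p-\mu_j}(b\cos\theta-a\sin\theta)
$$
generate, modulo $W$, independent Jordan chains of lengths $p$ and $\mu_j$. Since $\beta_i\leq p$ and $\beta_j\leq\mu_j$, the rules $W\mapsto0$, $a_\theta\mapsto\varepsilon_iy_i$, $b_\theta\mapsto\varepsilon_jy_j$ define a homomorphism from $\langle a_\theta,b_\theta\rangle+W$ onto $\langle y_i,y_j\rangle$. Keeping the other summands of $U(\mu,\varepsilon)$ fixed, we obtain a path in $\sP$ which starts at $U(\mu,\varepsilon)$ for $\theta=0$. At $\theta=\pi/2$ the parts $\mu_i,\mu_j$ have become $p$ and $\mu_i+\mu_j-p$, so $\sum_k\mu_k^2$ has strictly decreased.

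Call $\mu$ \emph{terminal} if \eqref{move} has no solution. By induction, every point of $\sP$ is joined to some $U(\mu,\varepsilon)$ with $\mu$ terminal.

\emph{Step 3: the invariants are complete.} An index $j$ with $\mu_j<p\leq\alpha_j$ exists if and only if $\mu'_p<\alpha'_p$. An index $i$ with $\beta_i\leq p<\mu_i$ exists if and only if $\mu'_{p+1}>\beta'_{p+1}$. So $\mu$ is terminal if and only if
\begin{equation}\label{terminal}
\mu'_p=\alpha'_p\quad\text{or}\quad\mu'_{p+1}=\beta'_{p+1}\qquad\text{for every }p\geq1.
\end{equation}
On each run $I$, this says that $\mu'$ is obtained from $\beta'$ by adding $k_I$ units from left to right, each entry being raised to that of $\alpha'$ before the next is changed. Conversely, any sequence between $\beta'$ and $\alpha'$ which satisfies \eqref{terminal} is non-increasing. Hence there is exactly one terminal $\mu$ for each choice of $k_I\in\{0,\ldots,d_I\}$. This settles the case $\K=\C$.

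Let $\K=\R$ and let $\mu$ be terminal. By \eqref{sigma}, all $2^g$ values of $(\sigma_h)$ occur among the points $U(\mu,\varepsilon)$. Let $h\leq\beta'_1$ be non-critical for $(\alpha,\beta)$. If it were critical for both $(\alpha,\mu)$ and $(\mu,\beta)$, we would have $\mu_h>\alpha_{h+1}\geq\beta_h>\mu_{h+1}$, and $(i,j,p)=(h,h+1,\beta_h)$ would satisfy \eqref{move}. So $h$ is non-critical for one of these two pairs. By Lemma \ref{hom}, applied to $\iota$ or to $\varphi$, we can reverse $\varepsilon_1\cdots\varepsilon_h$, keeping the other partial products, without leaving the component. Thus the $k_I$ and the $\sigma_h$ determine the component.
\epf

\begin{rem}
If the unreachable dynamics is not mixed, one of $E_\lambda,E_{\ls}$ vanishes for each $\lambda$, so $\beta$ is empty. Then $g=0$ and there is at most one run. For a reachable pair $\gamma$ and $\delta$ are empty too, and Theorems \ref{normal} and \ref{count} reduce to the classical parametrization and to Shayman's count.

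The continuous-time equation $A_c\tp Q+QA_c-QG_cQ=0$ with $G_c\geq0$ is covered as well. Take $c>0$ with $cI\pm A_c$ non-singular, and put $A:=(cI+A_c)(cI-A_c)^{-1}$ and $G:=2c(cI-A_c)^{-1}G_c(cI-A_c)^{-\top}$. Then $S$ is a Cayley transform of the Hamiltonian matrix $\bsmat A_c&-G_c\\0&-A_c\tp\esmat$, so the two equations have the same solutions.
\end{rem}

\begin{rem}
When $\beta$ is not empty, the closed-loop spectrum need not determine the component. Let $A=\bsmat I_k&I_k\\0&I_k\esmat$, $B=\bsmat I_k\\0\esmat$ and $R=I_k$. Here $\Lambda=\{1\}$ and $\alpha=\beta=(2,\ldots,2)$, so $\sU(\alpha,\beta)$ is the orthogonal group $O(k)$. Solving \eqref{hare} block by block confirms this:
$$
\sQ=\left\{\begin{bmatrix}0&I-C\\I-C\tp&Q_{22}\end{bmatrix}:\ C\tp C=I,\ Q_{22}=Q_{22}\tp\right\}.
$$
For an example off the unit circle, let $J_k(\zeta)$ be the upper triangular Jordan block and $e_j$ the standard basis vectors. Take
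$$
A=\diag\big(J_3(\tfrac12),J_2(2),\tfrac12\big),\qquad B=[\,e_2+e_4\mid e_6\,],\qquad R=I_2.
$$
Then $\Lambda=\{\frac12\}$, $m_1=m_2=m_3=1$ and $c_2(\frac12)=c_2(2)=b_2=1$, while the other numbers in \eqref{parts} vanish. So $\alpha=(3,1)$ and $\beta=(2)$. The runs are $\{1\}$ and $\{3\}$, and $g=1$. Thus $\sQ$ has eight components, although by Corollary \ref{families} only three closed-loop characteristic polynomials occur.
\end{rem}

\section{Equations with an indefinite weight}

We now drop the assumption $R>0$. For non-singular $A$ and $R$, the non-singular solutions of \eqref{hare} are exactly the inverses of the non-singular symmetric solutions of
\begin{equation}\label{stein}
APA\tp-P=BR^{-1}B\tp,
\end{equation}
see \cite[Lemma 2.1]{AF}. If $R>0$ and $(A,B)$ is reachable, no solution of \eqref{stein} is singular \cite[Corollary 2.1]{AF}. Without the sign condition, the singular solutions can enclose a region of any finite homotopy type. The proof uses the standard linearization of polynomials by determinants and Schur complements \cite{Valiant,HMV}.

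\begin{teor}\label{universal}
For every finite simplicial complex $\mathcal K$ there is a HARE with $B=I$, with $R$ symmetric and non-singular, and with all eigenvalues of $A$ positive and different from $1$, such that an open and closed subset of $\sQ$ is homotopy equivalent to $\mathcal K$.
\end{teor}
\pf
\emph{A matrix pencil.} There is a polynomial $f$ on some $\R^d$ which tends to $+\infty$ at infinity, has $0$ as a regular value, and has $\{f<0\}$ homotopy equivalent to $\mathcal K$. To obtain it, embed a smooth regular neighbourhood of $\mathcal K$ in the open ball of radius $1/2$. Approximate a defining function by a polynomial in the $C^1$ norm on the ball of radius $2$, and add a high even power of $\|x\|$. After a translation, $f(0)\neq0$.

Write $(f(x)-f(0))I_2=C_1\tp(I-T(x))^{-1}C_2$, where $T(x)$ is strictly upper triangular, linear in $x$, and of some size $q$. It suffices to use two blocks for each monomial, with its variables on the superdiagonal. Put $\ell:=q+2$. For $\Xi=[\Xi_1\mid\cdots\mid\Xi_d]$, with blocks of size $2\times\ell$, define
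$$
\Gamma:=\begin{bmatrix}f(0)I_2&C_1\tp&-\frac12C_2\tp&\Xi\\
C_1&0&I-T(x)\tp&0\\
-\frac12C_2&I-T(x)&0&0\\
\Xi\tp&0&0&-I\end{bmatrix}.
$$
The submatrix formed by the last three block rows and columns has determinant $\pm1$. Its Schur complement is $\Sigma:=f(x)I_2+\Xi\Xi\tp$. In particular, the constant term $\Gamma_0$ of $\Gamma$ is non-singular.

\emph{A Stein equation.} Let $A$ be the direct sum of the matrices $\diag(J_{2\ell}(i+1),J_{2\ell}(i+1)^{-\top})$, $1\leq i\leq d$. The symmetric solutions of $A\Delta A\tp=\Delta$ are the direct sums $\Delta(x,y)$ of blocks $\bsmat0&\Theta_i\\\Theta_i\tp&0\esmat$, where $\Theta_i$ is upper triangular Toeplitz with first row $(x_i,y_{i,1},\ldots,y_{i,2\ell-1})$. Let $\Xi_i$ be the submatrix of $\Theta_i$ with rows $1,\ell$ and columns $\ell+1,\ldots,2\ell$. It contains every $y_{i,j}$ and does not contain $x_i$. We regard $\Gamma$ and $\Sigma$ as functions of $(x,y)$.

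Replace $y$ by $\eta^2y$ in $\Theta_i$, and multiply the rows and the columns just listed by $\eta^{-1}$. Take the submatrix formed by them together with the rows and columns $2,\ldots,\ell-1$. Up to order, it is $\diag(x_iI_q,\Xi_i)+O(\eta)$. Now $\Gamma-\Gamma_0$ is a sum of terms $U_i\tp\diag(x_iI_q,\Xi_i)U_i'$ and their transposes, with $U_i,U_i'$ constant. Hence there are matrices $\Psi_\eta$ such that
$$
\Gamma_0+\Psi_\eta\tp\Delta(x,\eta^2y)\Psi_\eta\longrightarrow\Gamma\qquad(\eta\to0)
$$
coefficient by coefficient.

Fix a small $\eta>0$. Then choose a small square matrix $H$ such that $K:=\Psi_\eta\Gamma_0^{-1}\Psi_\eta\tp+HH\tp$ and $AK^{-1}A\tp-K^{-1}$ are non-singular. This holds for generic symmetric $K$, since $APA\tp-P=I$ has a block diagonal solution. Put $B:=I$ and $R:=(AK^{-1}A\tp-K^{-1})^{-1}$. The symmetric solutions of \eqref{stein} are then $P(x,y):=K^{-1}+\Delta(x,\eta^2y)$. The pencil
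$$
\tilde\Gamma:=\diag(\Gamma_0,I)+[\Psi_\eta\mid H]\tp\Delta(x,\eta^2y)[\Psi_\eta\mid H]
$$
is as close to $\diag(\Gamma,I)$ as we wish, and $\det\tilde\Gamma=\det\Gamma_0\,\det K\,\det P(x,y)$. On any prescribed compact set, its $2\times2$ Schur complement $\tilde\Sigma$ is therefore defined, is as $C^1$-close to $\Sigma$ as we wish, and is singular exactly where $P$ is.

\emph{The enclosed region.} Let $\phi$ and $\tilde\phi$ be the largest eigenvalues of $\Sigma$ and $\tilde\Sigma$. With the spectral norm, $\phi=f(x)+\|\Xi\|^2$, which has compact sublevel sets. Consider the vector field $\chi:=(\nabla f(x),y)$. Every unit eigenvector $w$ of $\Sigma$ for $\phi$ satisfies
$$
w\tp(\partial_\chi\Sigma)w=\|\nabla f\|^2+2\|\Xi\|^2.
$$
This is positive on $\{\phi=0\}$, hence on a compact band $\{|\phi|\leq\epsilon\}$. By compactness, we can make the approximation so close on $\{\phi\leq\epsilon\}$ that $|\tilde\phi-\phi|<\epsilon$ there, and that the corresponding quantity for $\tilde\Sigma$ is positive on the band. Both $\phi$ and $\tilde\phi$ then increase along $\chi$ in the band, at a rate bounded away from zero.

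Put $\Omega:=\{\phi\leq\epsilon,\ \tilde\phi<0\}$. The flow of $-\chi$ deformation retracts both $\Omega$ and $\{\phi<0\}$ onto $\{\phi\leq-\epsilon\}$. Scaling $y$ to zero deformation retracts $\{\phi<0\}$ onto $\{f<0\}$. So $\Omega$ is homotopy equivalent to $\mathcal K$.

The set $\Omega$ is open and bounded, and $P$ is non-singular on it and singular on its boundary. Thus $(x,y)\mapsto P(x,y)^{-1}$ maps $\Omega$ homeomorphically onto an open subset of $\sQ$. This subset is also closed, because $\|P^{-1}\|$ tends to infinity at the boundary of $\Omega$.
\epf

\end{document}
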